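\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Pmax}{\mathbb{P}^{\max}}
\newcommand{\Core}{\mathsf{CORE}_\varepsilon}

\begin{document}

\title[Of Cores and Covers]{Of Cores and Covers: A One-Step Hardness Proof
for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\varepsilon$-core of a Markov decision process (MDP) is a set of states
whose maximal exit probability is below $\varepsilon$.
K\v{r}et\'insk\'y and Meggendorfer characterized cores by reachability queries
and showed that deciding whether a core of a given size exists is NP-complete.
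We simplify the proof of the latter theorem, using an MDP with a single random
step whose cores are exactly the vertex covers of a graph, extended by two
fixed states.
Hardness holds for every fixed real $0<\varepsilon<1$.
Containment in NP holds for rational $\varepsilon$ and, in general, precisely
when the set of rationals below $\varepsilon$ is in NP.
We also condense the proof of the characterization, and give a short proof of
the known NP-completeness for acyclic Markov chains, for every fixed rational
$0<\varepsilon<1$.
\end{abstract}

\maketitle

\section{Introduction}

Markov decision processes (MDP) model systems that combine choice with chance.
Their state spaces are often too large to be built, although much of the space
may be very unlikely to be visited.
K\v{r}et\'insk\'y and Meggendorfer \cite{KM20} captured the relevant part by
the notion of an \emph{$\varepsilon$-core}, a set of states whose maximal exit
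probability is below $\varepsilon$.

Their theory rests on two theorems.
The \emph{characterization} \cite[Thm.~3.2]{KM20} says that cores are exactly
the sets on which all reachability queries can be answered with error below
$\varepsilon$.
The \emph{NP-completeness theorem} \cite[Thm.~3.6]{KM20} says that smallest
cores are hard to find.
We prove both.
The first lies close to the definition, so our main target is the second.

The hardness proof of \cite{KM20} starts from a graph and builds an MDP with a
state for every vertex and every edge.
It shows by contradiction, using a deterministic witness strategy, that vertex
covers yield cores.
For the converse, it shows that all edge states belong to every core and
subtracts them from the count.
We observe that an edge only needs to be an \emph{action} of the initial state.
The question of leaving a candidate core is then settled in the first step,
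and the exit probability has a closed form.
This one formula replaces both implications.

In summary, the paper contains the following.
\begin{itemize}
\item A two-line form of the proof of the characterization, covering finite
and infinite horizons together (Theorem~\ref{thm:char}).
\item The simplified proof of NP-completeness (Theorem~\ref{thm:np}).
Hardness holds for all fixed $0<\varepsilon<1$.
Containment needs an assumption on $\varepsilon$, satisfied by all rationals,
which is implicit in \cite{KM20}.
We use the weakest possible one (Remark~\ref{rem:eps}).
\item A short reduction showing that, for fixed rational $0<\varepsilon<1$,
the problem remains hard for acyclic Markov chains (Theorem~\ref{thm:mc}).
\end{itemize}
The three proofs do not depend on any result of \cite{KM20}.
The learning algorithms of that paper are not treated here.

\subsection{Related Work}

Cores grew out of the partial-exploration method of \cite{BCC14}.
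The closest earlier work is \cite{KM20}, whose proofs of the two theorems are
the simplest previous ones known to us.
The choice of vertex cover, and the gadget that splits probability
$\varepsilon$ between two states, are theirs.
Our MDP is essentially theirs with the edge states contracted into the initial
state.
For the characterization we use the same two ingredients as they do, and only
the arrangement is shorter.

Hardness for Markov chains was left open in \cite[Rem.~3.7]{KM20}.
It was established by Ahmadi et al.\ \cite{ACG22}, even for acyclic chains of
bounded degree.
Our Section~\ref{sec:mc} does not bound the degree, and we claim neither
priority for its result nor a comparison with their proof.
The related problem of finding small witnessing subsystems is NP-complete for
MDP \cite{CV10} and for acyclic Markov chains \cite{FJB20}; see also
\cite{Jan22}.
From \cite{FJB20} we take the idea of detecting a clique through the
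probability retained in a two-layer chain.
Their layers are the vertices and the edges, whereas ours are two copies of
the vertices.
Such bipartite double covers are a standard tool, used for example in
\cite[Sec.~5.4.1]{CCK17}.

\section{Preliminaries}

This section fixes notation and states the textbook facts we use.

\begin{defi}
An \emph{MDP} $\M$ consists of a finite set $S$ of states, an initial state
$s_0\in S$, a finite non-empty set of actions for each state, and a
probability distribution $\Delta(s,a,\cdot)$ on $S$ for each state $s$ and
action $a$ of $s$.
It is a \emph{Markov chain} if each state has exactly one action, in which
case we write $\Delta(s,\cdot)$.
It is \emph{acyclic} if its transition graph has no cycles except for
self-loops at absorbing states.
\end{defi}

\subsection{Strategies and Measures}

A \emph{strategy} $\pi$ maps each finite path to a distribution over the
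actions of its last state.
It induces a probability measure $\mathbb{P}^\pi$ on the infinite paths
starting in $s_0$.
For an event $X$, let $\Pmax[X]=\sup_\pi\mathbb{P}^\pi[X]$.
As a supremum of measures, $\Pmax$ is monotone and subadditive.

\subsection{Objectives and Cores}

Let $T\subseteq S$, $\overline{T}=S\setminus T$, and
$n\in\mathbb{N}\cup\{\infty\}$.
The event $\lozenge^{\le n}T$ consists of the paths that visit $T$ within $n$
steps.
The event $\Box^{\le n}T$ is the complement of $\lozenge^{\le n}\overline{T}$.

\begin{defi}[Core \cite{KM20}]
Let $\varepsilon>0$.
A set $C\subseteq S$ is an \emph{$n$-step $\varepsilon$-core} if
$\Pmax[\lozenge^{\le n}\overline{C}]<\varepsilon$.
For $n=\infty$ we drop the superscript and call $C$ an
\emph{$\varepsilon$-core}.
\end{defi}

\subsection{Decision Problems}

As input to an algorithm, an MDP is listed explicitly, with rational
probabilities written in binary.
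For fixed $\varepsilon$, let
\[
\Core=\{(\M,k)\mid \M\text{ has an $\varepsilon$-core of size }k\},
\qquad
L_\varepsilon=\{q\in\mathbb{Q}\cap[0,1]\mid q<\varepsilon\}.
\]
If $\varepsilon$ is rational, then $L_\varepsilon$ is in P.
We use two classical facts.
\begin{enumerate}
\item[(F1)] Given $\M$ and $T\subseteq S$, the value $\Pmax[\lozenge T]$ is
rational and can be computed in polynomial time \cite[Sec.~10.6.1]{BK08}.
\item[(F2)] Given a graph $(V,E)$ and a number $k$, it is NP-hard to decide
whether there is a \emph{vertex cover} (a set of vertices meeting every edge)
of size $k$.
The same holds for a \emph{clique} (a set of pairwise adjacent vertices) of
size $k$ \cite{Kar72}.
\end{enumerate}
In (F2) we may assume $E\neq\emptyset$ and $2\le k\le|V|$, since the other
instances are easy.
Supersets of cores are cores, and supersets of covers are covers.
Hence it does not matter below whether we ask for a core or cover of size
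exactly $k$ or at most $k$.

\section{The Cover Idea}

We first deal with the characterization and then turn to the main proof.

\subsection{Characterizing Cores}

The exit probability of a set is the largest error that it causes on a
reachability query.
This gives Theorems~3.2 and~4.3 of \cite{KM20} at once.

\begin{thm}[Characterization]\label{thm:char}
Let $\M$ be an MDP, $\varepsilon>0$, and $n\in\mathbb{N}\cup\{\infty\}$.
A set $C\subseteq S$ is an $n$-step $\varepsilon$-core if and only if
\[
d(R):=\Pmax[\lozenge^{\le n}R]
-\Pmax[\lozenge^{\le n}(R\cap C)\cap\Box^{\le n}C]
\]
satisfies $0\le d(R)<\varepsilon$ for all $R\subseteq S$.
\end{thm}

\begin{proof}
The second event in $d(R)$ is the first with $\lozenge^{\le n}\overline{C}$
removed.
Monotonicity and subadditivity therefore give
$0\le d(R)\le\Pmax[\lozenge^{\le n}\overline{C}]=d(\overline{C})$ for all $R$.
\end{proof}

\subsection{Cores as Vertex Covers}

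The next statement is Theorem~3.6 of \cite{KM20}, with the role of
$\varepsilon$ made explicit.

\begin{thm}[NP-completeness]\label{thm:np}
For every real $0<\varepsilon<1$, the problem $\Core$ is NP-hard, even for
acyclic MDP.
It is NP-complete whenever $L_\varepsilon\in\mathrm{NP}$, in particular for
rational $\varepsilon$.
\end{thm}

\begin{proof}
\emph{Containment:}
Guess a set $C$ of $k$ states, compute $\Pmax[\lozenge\overline{C}]$ by (F1),
and verify that this number lies in $L_\varepsilon$.

\emph{Hardness:}
Let $p$ be the largest of $\frac12,\frac14,\frac18,\dots$ that is smaller than
$\varepsilon$, so that $p<\varepsilon\le 2p$.
Given a graph $(V,E)$, take the states $V\cup\{s_0,\bot\}$.
The actions of $s_0$ are the edges.
Action $e$ leads to each of the two endpoints of $e$ with probability $p$, and
to $\bot$ otherwise.
All other states move to $\bot$ with probability $1$.

Every path visits $s_0$ and $\bot$, so every core has the form
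$C=K\cup\{s_0,\bot\}$ with $K\subseteq V$.
A set of this form can only be left in the first step, whence
\begin{equation}\label{eq:exit}
\Pmax[\lozenge\overline{C}]=p\cdot\max_{e\in E}|e\setminus K|.
\end{equation}
As $p<\varepsilon\le2p$, this is below $\varepsilon$ exactly when no edge has
both endpoints outside $K$.
Thus the cores of size $k+2$ correspond to the vertex covers of size $k$, and
(F2) applies.
\end{proof}

\begin{rem}\label{rem:eps}
The assumption $L_\varepsilon\in\mathrm{NP}$ is necessary, so no true case of
the statement in \cite{KM20} is lost.
For rational $q\in[0,1]$, consider the chain on $\{s_0,x,\bot\}$ in which $s_0$
moves to $x$ with probability $q$ and all other transitions lead to $\bot$.
Its only possible core of size $2$ is $\{s_0,\bot\}$, and this is a core if and
only if $q<\varepsilon$.
Hence $L_\varepsilon$ reduces to $\Core$ in polynomial time.
Since distinct $\varepsilon\in(0,1)$ give distinct sets $L_\varepsilon$, the
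problem is even undecidable for all but countably many of them.
In \cite{KM20}, where $\varepsilon/2$ serves as a transition probability,
$\varepsilon$ is tacitly a representable number.
\end{rem}

The reduction has $|V|+2$ states instead of $|V|+|E|+2$, and it shifts the
size of a solution by $2$ instead of $|E|+2$.
Because of this, it also transfers hardness of approximation.
Recall that a \emph{hitting set} of a family of non-empty sets is a set
meeting each member.
Unless $\mathrm{P}=\mathrm{NP}$, a smallest hitting set (equivalently, a
smallest set cover) cannot be approximated within any constant factor in
polynomial time; see, e.g., \cite{DS14}.

\begin{cor}
Fix a rational $0<\varepsilon<1$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, in every
MDP, an $\varepsilon$-core whose size is within a constant factor of the
minimum.
\end{cor}

\begin{proof}
In the construction above, let $E$ be any non-empty family of non-empty
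subsets of $V$, and let action $e$ lead to each $v\in e$ with probability
$\varepsilon/|e|$.
The right-hand side of \eqref{eq:exit} becomes
$\varepsilon\cdot\max_{e}|e\setminus K|/|e|$, which is below $\varepsilon$
exactly when $K$ is a hitting set.
If $\tau\ge1$ is the least size of a hitting set, then a core of size at most
$c(\tau+2)$ yields a hitting set of size at most $3c\tau$.
\end{proof}

\section{Beyond Non-determinism}\label{sec:mc}

In a Markov chain there is no choice of action to provide the maximum in
\eqref{eq:exit}.
We use a second random step instead, so that a path draws a pair of vertices.
For a graph $(V,E)$, put
\[
w(u,v)=
\begin{cases}
2&\text{if }u=v,\\
1&\text{if }\{u,v\}\in E,\\
0&\text{otherwise,}
\end{cases}
\qquad\text{and}\qquad
w(A,B)=\sum_{u\in A,\;v\in B}w(u,v).
\]
The extra weight on the diagonal forces the two sides to agree.

\begin{lem}\label{lem:clique}
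Let $A,B\subseteq V$ with $|A|+|B|=2k$.
Then $w(A,B)\ge k^2+k$ if and only if $A=B$ and this set is a clique.
\end{lem}

\begin{proof}
We have
\[
w(A,B)=|A\cap B|
+\bigl|\{(u,v)\in A\times B\mid u=v\text{ or }\{u,v\}\in E\}\bigr|.
\]
The first term is at most $k$, with equality exactly when $A=B$.
The second is at most $|A||B|\le k^2$, and for $A=B$ it equals $k^2$ exactly
when $A$ is a clique.
\end{proof}

\begin{thm}[cf.\ \cite{ACG22}]\label{thm:mc}
For every rational $0<\varepsilon<1$, the restriction of $\Core$ to acyclic
Markov chains is NP-complete.
\end{thm}

\begin{proof}
\emph{Containment:}
Guess the core and check it by (F1).

\emph{Hardness:}
Let $(V,E)$ and $2\le k\le|V|$ be an instance of the clique problem.
Write $t=k^2+k$ and $W=w(V,V)$.
An isolated vertex adds $2$ to $W$ and lies in no clique of size $k$.
After adding $O(k^2)$ such vertices, we may thus assume
$(1-\varepsilon)W\ge t$.
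Then $q=\varepsilon/(W-t+1)$ satisfies $0<qW<1$.

The chain has the states $s_0$, $\bot$, and two copies $v'$, $v''$ of each
$v\in V$.
Set
\[
\Delta(s_0,u')=q\cdot w(\{u\},V),
\qquad
\Delta(u',v'')=\frac{w(u,v)}{w(\{u\},V)},
\]
and send the remaining probability of every state to $\bot$.
This chain is acyclic and can be built in polynomial time.
The path $s_0\,u'\,v''\,\bot^\omega$ has probability $q\cdot w(u,v)$, and the
only other path is $s_0\,\bot^\omega$.

Every core contains $s_0$ and $\bot$.
So the candidates of size $2k+2$ are the sets
$C=\{s_0,\bot\}\cup\{u'\mid u\in A\}\cup\{v''\mid v\in B\}$ with
$|A|+|B|=2k$, and for these
\[
\Pmax[\lozenge\overline{C}]=q\cdot\bigl(W-w(A,B)\bigr).
\]
Since $w(A,B)$ is an integer, this is below $\varepsilon=q\,(W-t+1)$ exactly
when $w(A,B)\ge t$.
By Lemma~\ref{lem:clique}, a core of size $2k+2$ exists if and only if the
graph has a clique of size $k$.
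\end{proof}

\begin{rem}
In \cite{ACG22}, a core may be left with probability \emph{at most}
$\varepsilon$.
The same proof covers this convention with $q=\varepsilon/(W-t)$, for which
$qW\le1$.
\end{rem}

\section{Conclusion}

The hardness of finding smallest cores is already present in a single step of
an MDP, where the core condition is the covering condition \eqref{eq:exit}.
Working in this step removes the edge states, the witness strategy, and the
separate treatment of the two directions from the original proof.
For Markov chains and rational $\varepsilon$, two random steps suffice.
That reduction gives no constant gap in the size of the core, so it does not
tell how well smallest cores of Markov chains can be approximated.

\end{document}
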